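\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Processor Sharing with general batches]{A Pollaczek--Khinchine formula, up to universal constants, for sojourn times in the $M^{[X]}/G/1$ Processor Sharing Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to universal constants, the tail distribution of the sojourn time of a job and of an entire batch in a single-server Processor Sharing queue with Poisson batch arrivals. The number of jobs in a batch and their sizes may have any joint law, provided that the mean number of jobs is finite and the load is less than one. For each such sojourn time $V$, we construct an explicit variable $V^\circ$, based on a geometric sum of Pollaczek--Khinchine type, such that $C^{-1}\P(V^\circ>Cx)\le \P(V>x)\le C\,\P(V^\circ>x/C)$ for all $x\ge0$. The constant $C$, which we do not evaluate, is the same for all distributions and all loads. We deduce the order of magnitude of all integer moments and a criterion for the finiteness of moments. For geometric batches of exponential jobs, we also obtain the order of magnitude of the capacity needed to meet a deadline, for all violation probabilities below a universal threshold.
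\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

The system studied in this paper is a server of unit speed, which receives batches of jobs at the instants of a Poisson process with rate $\lambda$ and divides its capacity equally among the jobs present. A batch is a list $\xi=(S_1,\dots,S_B)$ of $B\ge1$ positive job sizes, with total work $W=\sum_kS_k$ and largest job $M=\max_kS_k$. Successive batches are independent and identically distributed. Within a batch, $B$ and the sizes may depend on each other in any way. Our only assumptions are
\begin{equation}
\label{assume}
\E B<\infty \qquad\mbox{and}\qquad \varrho=\lambda\E W<1 .
\end{equation}
We call this system the $M^{[X]}/G/1$-PS queue. It includes Discriminatory Processor Sharing with integer weights, since a customer of weight $B$ behaves as a batch of $B$ equal jobs. In the stationary regime, $\Omega$ denotes the time from the arrival of a batch to the departure of its last job, and $\omega$ the sojourn time of a job chosen at random among all jobs.

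Few explicit results are available for this queue. Kleinrock, Muntz and Rodemich \cite{KMR} characterized the mean sojourn time of a job by an integral equation, and Grishechkin \cite{Gri} obtained transform equations and limit theorems by means of branching processes. For geometric batches of exponential jobs, the law of the sojourn time of a job was found in \cite{GQS} and the Laplace transform of $\Omega$ in \cite{GSNQ20}. For the same model, Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ21} found that the tails of the two sojourn times are of the same order at infinity. Motivated by cloud radio access networks, they inferred that a server dimensioned for jobs needs little extra capacity to give the same guarantee to batches.

That inference is our starting point. In a dimensioning problem, the deadline and the violation probability are given, and the load is the unknown. What is needed is therefore an estimate of the tail that holds at all loads and all probability levels at once.

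We know of no such two-sided estimate for general job sizes, even without batches, where the Laplace transform is available \cite{Ott,Yas}. The classical results concern separate limits: see \cite{Fla,BBMN} for exponential sizes, \cite{EZB} for constant sizes, \cite{MZ} for logarithmic asymptotics, \cite{ZB} for regularly varying sizes, and \cite{ZK} for several joint scalings of load, size and time. The closest non-asymptotic results are the moment bounds of \cite{CBB,BB} for single arrivals. These bounds are insensitive to the job size distribution, so they cannot describe its effect on the tail.

Our main result is such an estimate, for every queue satisfying \eqref{assume}. For non-negative random variables, we write $V\simeq V'$ when
\begin{equation}
\label{defsimeq}
\P(V>Cx)\le C\,\P(V'>x)\quad\mbox{and}\quad \P(V'>Cx)\le C\,\P(V>x),\qquad x\ge0,
\end{equation}
where $C\ge1$ is a \emph{universal} constant, that is, a number depending on no parameter. For real numbers, $\asymp$ denotes equality up to universal factors. Set
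\begin{equation}
\label{defz}
X_\xi(y)=\sum_{k=1}^B\min(S_k,y),\quad
\Delta(y)=\int_0^y\big(1-\lambda\E X_\xi(u)\big)du,\quad
z_\xi(y)=\frac{X_\xi(y)}{\Delta(y)} .
\end{equation}
Theorem~\ref{main} states that the sojourn time $V$ of a job of size $\tau$ in a batch $\xi_0$ satisfies
$$
V\simeq\tau\,\big(z_{\xi_0}(\tau)+Y_1+\dots+Y_G\big),
$$
where $G,Y_1,Y_2,\dots$ are independent, $\P(G=n)=(1-\varrho)\varrho^n$ for $n\ge0$, and
$$
\P(Y_i>z)=\frac{1-\varrho}{\E W}\;z\;\E\sup\{y>\tau:\ z_\xi(y)>z\}.
$$
Here and below, $\sup\emptyset=0$. Taking for $\tau$ the largest job of the batch gives $\Omega$. The formula involves neither a transform inversion nor an integral equation. Because of the constant $C$, it does not imply the exact asymptotics quoted above.

The proof uses the known time change which turns the queue into a branching process \cite{Yas,Gri,LSZ}. The upper bound comes from a supersolution of a nonlinear integral equation, in the spirit of Kalton and Verbitsky \cite{KV}; see \cite{Leb} for other exponential upper bounds on Poisson clusters. The main work lies in the matching lower bound, which has to gather contributions from all time scales. Estimates with universal constants, and the use of truncation and moments to prove them, are classical for sums of independent variables \cite{Lat,HMS}.

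Section~\ref{prelim} collects facts on geometric sums and on the branching process. The main result is stated and proved in Section~\ref{tails}, and applied to moments and to dimensioning in Section~\ref{appli}. Section~\ref{conclusion} concludes. Three lemmas are proved in the appendices.

\section{Preliminary results}
\label{prelim}

The letters $c$ and $C$ denote positive universal constants which may change from line to line. The relation $\simeq$ is preserved by adding the same non-negative number to both sides, and by mixing over a parameter. Functions of time vanish on $(-\infty,0)$, the symbol $*$ denotes convolution, and $\gamma=1/(1-\varrho)$. We refer to \cite{Asm} for the Pollaczek--Khinchine formula and for standard facts on renewal and regenerative processes.

Let us call \emph{jump tail} a non-increasing right-continuous function $\pi$ on $(0,\infty)$ with $\pi(0+)=\varrho\gamma$ and $\pi(\infty)=0$. Its geometric sum is
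$$
\Sigma[\pi]=Y_1+\dots+Y_G,\qquad \P(G=n)=(1-\varrho)\varrho^n,\qquad \P(Y_i>z)=\frac{\pi(z)}{\varrho\gamma},
$$
all variables being independent. For instance, the stationary workload is distributed as $\Sigma[\pi_W]$ with $\pi_W(z)=\lambda\gamma\,\E(W-z)^+$. For $b>0$, define $m_j$ and $\theta=\theta(b)>0$ by
\begin{equation}
\label{deftheta}
m_j=\int_0^bjz^{j-1}\pi(z)dz=\varrho\gamma\,\E(Y_1\wedge b)^j,\qquad \sum_{j\ge1}\frac{\theta^jm_j}{j!}=1 .
\end{equation}

\begin{lemma}
\label{geom}
(a) For $\Sigma=\Sigma[\pi]$, $b>0$ and $x\ge0$,
$$
1\wedge\pi(b)\le2\P(\Sigma>b),\qquad e^{-2\theta b}\le\P(\Sigma>b),\qquad \P(\Sigma>x)\le (1\wedge\pi(b))+e^{-\theta x}.
$$
(b) If two jump tails satisfy $\pi_1(z)\le K\pi_2(z/K)$ for an integer $K$ and all $z$, then $\P(\Sigma[\pi_1]>K^2x)\le K\,\P(\Sigma[\pi_2]>x)$.
\end{lemma}

\begin{proof}
We can write $\Sigma=L(\eta)$, where $L$ is a compound Poisson process whose jumps larger than $z$ occur at rate $\pi(z)$, and $\eta$ is an independent exponential variable with unit mean.

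(a) The number of terms larger than $b$ is geometric with mean $\pi(b)$, so it is non-zero with probability $\pi(b)/(1+\pi(b))$. Let $\Sigma'=\sum_{i\le G}Y_i\wedge b$. By \eqref{deftheta}, $\varrho e^{\theta z}\P(Y_1\wedge b\in dz)$ is a probability law. If $\sigma\in(x,x+b]$ is the first value above $x$ of a random walk with this step law, then $\P(\Sigma'>x)=\E e^{-\theta\sigma}$. This gives Lundberg's bounds $e^{-\theta(x+b)}\le\P(\Sigma'>x)\le e^{-\theta x}$, and (a) follows.

(b) The variable $L_1(\eta)$ is stochastically smaller than $KL_2(K\eta)$, and $L_2(K\eta)$ is a sum of $K$ variables distributed as $\Sigma[\pi_2]$.
\end{proof}

We now recall the time change. \emph{Virtual time} runs at the speed at which each job is served, so that real time is the integral of the number of jobs over virtual time. Declare each arriving batch to be the child of a job chosen uniformly among those present. In virtual time, a job of size $S$ then lives for a duration $S$ and gives birth to batches at rate $\lambda$, independently of the other jobs. A batch $\xi$ of age $u\ge0$ has
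$$
n_\xi(u)=\#\{k:S_k>u\}
$$
living jobs and gives birth at rate $\lambda n_\xi(u)$. Its \emph{family} consists of itself and its descendants. Let $Z(u)$ be the number of jobs alive at time $u$ in the family of a random batch born at time $0$. This family is a busy period seen in virtual time.

Fix a tagged batch $\xi_0$ and a job of size $\tau$ in this batch. The sojourn time of this job is
\begin{equation}
\label{decomp}
V=A+R ,
\end{equation}
where $A$ is the integral over $[0,\tau]$ of the number of jobs in the family of $\xi_0$, and $R$ is the same integral for the jobs found on arrival and their descendants. To study $R$, set
\begin{equation}
\label{defT}
I_t=\int_{t-\tau}^tZ(u)du,\qquad T(x)=\frac{\lambda(1-\varrho)}{\tau}\int_0^\infty\E(I_t-x)^+dt .
\end{equation}

\begin{lemma}
\label{lemmaT}
For all $x\ge0$, we have $T(x)\le\P(R>x)\le2T(x/2)$.
\end{lemma}

\begin{proof}
An arriving batch sees the time-stationary state, and a regeneration cycle has mean length $1/(\lambda(1-\varrho))$. The cycle formula and the Markov property of the residual sizes therefore give
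$$
\P(R>x)=\lambda(1-\varrho)\,\E\Phi(\tau),\qquad \Phi(a)=\int_0^\infty\1\Big\{\int_u^{u+a}Z>x\Big\}Z(u)du .
$$
For $y>0$, we have $(\int_{t-y}^tZ-x)^+=\int_{t-y}^t\1\{\int_u^tZ>x\}Z(u)du$. Integrating in $t$ yields
$$
\int_0^\infty\Big(\int_{t-y}^tZ-x\Big)^+dt=\int_0^y\Phi(a)da .
$$
As $\Phi$ is non-decreasing, $y=\tau$ gives the first inequality. For $y=2\tau$, the right-hand side is at least $\tau\Phi(\tau)$, and the integrand on the left is at most $(I_t-x/2)^++(I_{t-\tau}-x/2)^+$. This gives the second.
\end{proof}

It remains to describe the mean size of a family. The function $\kappa=\lambda\E n_\xi$ is non-increasing and has integral $\varrho$. Let $dU=\sum_{j\ge0}\kappa^{*j}$ be its renewal measure, which has a unit atom at $0$ and total mass $\gamma$, and let $U(t)$ be the mass of $[0,t]$. Given that the first batch is $\xi$, the means of $Z(t)$ and of $\int_0^tZ$ are
$$
g_\xi(t)=(n_\xi*dU)(t)=\sum_k\big(U(t)-U(t-S_k)\big),\qquad F_\xi(t)=\int_0^tg_\xi=(n_\xi*U)(t).
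$$
The function $F_\xi$ is continuous and non-decreasing, with limit $\gamma W$. The second part of the next lemma is a form of Erickson's inequality \cite{Eri}.

\begin{lemma}
\label{renewal}
The function $F_\xi(y)/y^2$ is non-increasing, and $z_\xi(y)/2\le F_\xi(y)/y\le2z_\xi(y)$ for all $y>0$.
\end{lemma}

\begin{proof}
Renewal functions are subadditive, so $\int_0^yU\ge yU(y)/2$. By Chebyshev's integral inequality, every non-increasing $f\ge0$ on $[0,\infty)$ then satisfies
$$
\frac12U(y)\int_0^yf\le(f*U)(y)\le U(y)\int_0^yf .
$$
For $f=n_\xi$ this reads $X_\xi U/2\le F_\xi\le X_\xi U$. For $f=1-\lambda\E X_\xi=1-\kappa*1$, the renewal equation $U=1+\kappa*U$ gives $(f*U)(y)=y$, whence $y/\Delta(y)\le U(y)\le2y/\Delta(y)$. The second assertion follows.

Next, consider a process with unit upward drift whose downward jumps larger than $u$ occur at rate $\kappa(u)$. By the Pollaczek--Khinchine formula, when started from $x$ it stays non-negative with probability $(1-\varrho)U(x)$. It has no upward jumps. Hence, for $t\ge S$, the ratio $U(t-S)/U(t)$ is the probability that it rises by $S$ before falling more than $t-S$ below its starting point. This probability is non-decreasing in $t$, so $g_\xi/U$ is non-increasing. Consequently
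$$
F_\xi(y)\ge\frac{g_\xi(y)}{U(y)}\int_0^yU\ge\frac{y}{2}\,g_\xi(y),
$$
which is the first assertion.
\end{proof}

\section{Tail estimates}
\label{tails}

\subsection{Main result}

With the notation \eqref{defz}, define for $\tau\ge0$ and $z>0$
\begin{equation}
\label{defPi}
y_\xi(z)=\sup\{y>\tau:\ z_\xi(y)>z\},\qquad \Pi_\tau(z)=\lambda z\,\E y_\xi(z).
\end{equation}
Since $\Delta$ is concave, the function $\Gamma_\xi(y)=yz_\xi(y)$ is continuous and non-decreasing, from $\Gamma_\xi(0)=0$ to $\gamma W$. By continuity,
\begin{equation}
\label{PiGamma}
\Pi_\tau(z)=\lambda\,\E\,\Gamma_\xi(y_\xi(z)).
\end{equation}
The function $y_\xi$ is non-increasing and right-continuous. It tends to infinity at $0$ and vanishes for $z\ge\gamma B$. Hence $\Pi_\tau$ is a jump tail, and we set $Q_\tau=\Sigma[\Pi_\tau]$.

\begin{theorem}
\label{main}
Assume \eqref{assume}. For every batch $\xi_0$ arriving at the stationary queue, the sojourn time $V$ of a job of size $\tau$ in this batch satisfies
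\begin{equation}
\label{maineq}
V\simeq V^\circ:=\tau\big(z_{\xi_0}(\tau)+Q_\tau\big).
\end{equation}
The stationary number $N$ of jobs in the system satisfies $N\simeq Q_0$. The constants depend neither on $\lambda$, nor on the law of the batches, nor on $(\xi_0,\tau)$.
\end{theorem}

By mixing, \eqref{maineq} remains true when $(\xi_0,\tau)$ is random. It describes $\Omega$ when $\xi_0$ is a random batch and $\tau$ is its largest job. It describes $\omega$ when the law of $\xi_0$ is biased by $B$ and $\tau$ is one of its jobs, chosen uniformly.

\subsection{Contributions of large and small batches}

Fix $\tau>0$. In the proof we work with $F_\xi$ in place of $\Gamma_\xi$. For $b>0$ and $t\ge0$, let
$$
t_\xi(b)=\sup\{y>\tau:\ \tau F_\xi(y)>by\},\qquad H_\xi(t)=\sup_{y\ge t\vee\tau}\frac{\tau F_\xi(y)}{y}.
$$
Then $\tau F_\xi(t_\xi(b))=b\,t_\xi(b)$, and $H_\xi(t)>b$ if and only if $t<t_\xi(b)$. As above,
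\begin{equation}
\label{defpi}
\pi(b)=\frac{\lambda b}{\tau}\,\E t_\xi(b)=\lambda\,\E F_\xi(t_\xi(b))
\end{equation}
is a jump tail. Lemma~\ref{renewal} gives $\pi(\tau z)\le2\Pi_\tau(z/2)$ and $\Pi_\tau(z)\le2\pi(\tau z/2)$. By Lemmas~\ref{geom}(b) and~\ref{renewal},
\begin{equation}
\label{reduce}
\Sigma:=\Sigma[\pi]\simeq\tau Q_\tau\qquad\mbox{and}\qquad F_0:=F_{\xi_0}(\tau)\asymp\tau z_{\xi_0}(\tau).
\end{equation}
Note that $F_0=\E A$.

We now fix $b$, write $t_\xi=t_\xi(b)$, and define $m_j$ and $\theta$ by \eqref{deftheta} for the jump tail \eqref{defpi}. Integration over level sets shows that
\begin{equation}
\label{Hm}
\frac\lambda\tau\,\E\int_0^\infty(H_\xi(t)\wedge b)^{j+1}dt=\frac{j+1}{j}\,m_j,\qquad j\ge1 .
\end{equation}

Given an observation window of length $\tau$, the \emph{position} of a batch is the virtual time from its birth to the end of the window. Thus $I_t$ is the total contribution of a family whose first batch has position $t$. A batch $\xi$ at position $t$ itself contributes $(n_\xi*\1_{[0,\tau]})(t)$, and it has children at positions $t-u$ at rate $\lambda n_\xi(u)$. We call it \emph{large} if $0\le t<t_\xi$.

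Let $I_t^b$ be what remains of $I_t$ when all large batches are deleted together with their descendants. Define $T^b$ by \eqref{defT} with $I^b_t$ in place of $I_t$. Define $A^b$ from $A$ in the same way, except that the tagged batch, whose position is $\tau$, is never deleted. The effect of the deletion on first moments is described by the operator
$$
\mathcal{K}h(t)=\lambda\,\E\big[\1_{\{t\ge t_\xi\}}(n_\xi*h)(t)\big],
$$
which is positive and has norm at most $\varrho$ on $L^1$.

\begin{lemma}
\label{linear}
Let $f\ge0$ be integrable, and let $h=\sum_{i\ge0}\mathcal{K}^if$ be the unique integrable solution to $h=f+\mathcal{K}h$. There is a function $\tilde f$ such that, for every batch $\xi$,
$$
n_\xi*h=g_\xi*(f-\tilde f),\qquad (1-\varrho)\int_0^\infty h=\int_0^\infty(f-\tilde f),
$$
and, for $t\ge0$,
$$
0\le\tilde f(t)\le\lambda\,\E\big[\1_{\{t<t_\xi\}}(g_\xi*f)(t)\big],\qquad \int_0^t\tilde f\le\pi(b)\int_0^tf .
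$$
\end{lemma}

\begin{proof}
Put $\tilde f(t)=\lambda\E[\1_{\{t<t_\xi\}}(n_\xi*h)(t)]$. Then $h=f-\tilde f+\kappa*h$, so $h=dU*(f-\tilde f)$. This gives the two identities and the pointwise bound. The last bound follows from $\int_0^{t\wedge t_\xi}g_\xi*f\le F_\xi(t_\xi)\int_0^tf$ and \eqref{defpi}.
\end{proof}

The upper bound rests on the following lemma, proved in Appendix~\ref{appupper}.

\begin{lemma}
\label{upper}
Let $s=\theta/16$. For all $x\ge0$,
\begin{align}
T(x)&\le T^b(x)+\pi(b), & \E(A-A^b)&\le\pi(b)F_0,\label{up1}\\
T^b(x)&\le2e^{-sx}, & \E e^{sA^b}&\le e^{2sF_0}.\label{up2}
\end{align}
\end{lemma}

A long sojourn can be caused by one large batch or by an accumulation of small ones. The next two lemmas give a lower bound for each cause. They are proved in Appendices~\ref{appbig} and~\ref{appsmall}.

\begin{lemma}
\label{big}
For all $b>0$, we have $T(b/6)\ge(1\wedge\pi(b))/24$.
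\end{lemma}

\begin{lemma}
\label{small}
There is a universal constant $K\ge6$ such that $T(b/K)\ge e^{-K(1+\theta b)}$ for all $b>0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}

We first show that $R\simeq\Sigma$. By Lemmas~\ref{lemmaT}, \ref{upper} and~\ref{geom}(a),
\begin{equation}
\label{Rup}
\P(R>64b)\le2(1\wedge\pi(b))+4e^{-2\theta b}\le8\,\P(\Sigma>b).
\end{equation}
By Lemmas~\ref{geom}(a), \ref{big}, \ref{small} and~\ref{lemmaT},
\begin{equation}
\label{Rlow}
\P(\Sigma>Kb)\le(1\wedge\pi(b))+e^{-K\theta b}\le(24+e^K)\,\P(R>b/K).
\end{equation}

We turn to $A$. For $b\ge F_0$, Markov's inequality and Lemma~\ref{upper} give
$$
\P(A>35b)\le\P(A-A^b>b)+\P(A^b>34b)\le(1\wedge\pi(b))+e^{-2\theta b}\le3\,\P(\Sigma>b).
$$
With \eqref{decomp} and \eqref{Rup}, we obtain $\P(V>99b)\le11\,\P(F_0+\Sigma>b)$. This inequality is trivial for $b<F_0$.

For the converse, we claim that $\P(V>cF_0)\ge c$. Take $b=F_0$. If $\P(\Sigma>b)>e^{-2}$, the claim follows from $R\simeq\Sigma$. Otherwise, Lemma~\ref{geom}(a) gives $\theta b\ge1$ and $\pi(b)\le1/2$. Lemma~\ref{upper} and Jensen's inequality then yield
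$$
\E A^b\ge F_0/2,\qquad \E\exp\big(A^b/(16F_0)\big)\le e^{1/8}.
$$
Thus $\E(A^b)^2\le CF_0^2$, and the claim follows from the Paley--Zygmund inequality. Together with \eqref{Rlow}, it gives
$$
\P(F_0+\Sigma>2x)\le\1_{\{F_0>x\}}+\P(\Sigma>x)\le C\,\P(V>x/C).
$$
Hence $V\simeq F_0+\Sigma$, and \eqref{maineq} follows from \eqref{reduce}.

Finally, the relation $R/\tau\simeq Q_\tau$ holds for every $\tau>0$. Almost surely, $R/\tau$ equals the number of jobs found on arrival for all small enough $\tau$. Moreover $\Pi_\tau\uparrow\Pi_0$ as $\tau\downarrow0$, so $\P(Q_\tau>x)\uparrow\P(Q_0>x)$. Letting $\tau$ tend to $0$ gives $N\simeq Q_0$. \qed

\section{Moments and dimensioning}
\label{appli}

\subsection{Moments}

For $r>0$, let $\mu_r(\tau)=\lambda\int_\tau^\infty\E[z_\xi(y)^{r+1}]\,dy$.

\begin{corollary}
\label{moments}
Assume \eqref{assume}.

(a) For every integer $p\ge1$, with constants independent of $p$,
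$$
(\E V^p)^{1/p}\asymp\tau\Big(z_{\xi_0}(\tau)+\max_{r=1,\dots,p}\frac pr\,\mu_r(\tau)^{1/r}\Big).
$$

(b) For every real $p>0$, the moment $\E\Omega^p$ is finite if and only if
$$
\E W^p<\infty\qquad\mbox{and}\qquad\int_1^\infty\E\big[X_\xi(y)^{p+1}\big]\frac{dy}{y^{p+1}}<\infty .
$$
\end{corollary}

\begin{proof}
Let $\nu_r=\int_0^\infty rz^{r-1}\Pi_\tau(z)dz=\varrho\gamma\,\E Y_1^r$. Since $\Gamma_\xi$ is non-decreasing, $2z_\xi>z$ on the interval $(y_\xi(z),2y_\xi(z))$. Therefore $y_\xi(z)$ lies between the Lebesgue measures of $\{y>\tau:z_\xi(y)>z\}$ and $\{y>\tau:2z_\xi(y)>z\}$. Integrating against $(r+1)z^rdz$ gives
\begin{equation}
\label{numu}
\mu_r(\tau)\le\frac{r+1}{r}\,\nu_r\le2^{r+1}\mu_r(\tau).
\end{equation}

(a) As $\E\binom Gn=(\varrho\gamma)^n$, the multinomial formula gives $\E Q_\tau^p=p!\sum\prod_i\nu_{r_i}/r_i!$, where the sum is over the $2^{p-1}$ compositions $(r_i)$ of $p$. Let $\chi=\max_{r\le p}(\nu_r/r!)^{1/r}$, attained at $r$. Then $\E Q_\tau^p\le p!\,(2\chi)^p$. Also, $\E Q_\tau^{p'}\ge p'!\,\chi^{p'}$ for $p'=r\lfloor p/r\rfloor\in[p/2,p]$. Hence $(\E Q_\tau^p)^{1/p}\asymp p\chi$, and we conclude by \eqref{numu} and Theorem~\ref{main}.

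(b) We have $\varrho\,\E Y_1^p\le\E Q_\tau^p\le\E[G^{p+1}]\,\E Y_1^p$ and $W\le Mz_\xi(M)\le\gamma W$. So $\E\Omega^p$ is finite if and only if $\E W^p$ and $\E[M^p\mu_p(M)]$ are. The function $\mu_p$ is non-increasing, while $\tau^p\mu_p(\tau)=\lambda\int_1^\infty\E[(\Gamma_\xi(\tau u)/u)^{p+1}]du$ is non-decreasing. Hence
$$
(1\wedge M^p)\,\mu_p(1)\le M^p\mu_p(M)\le(1\vee W^p)\,\mu_p(1).
$$
It remains to note that $(1-\varrho)y\le\Delta(y)\le y$.
\end{proof}

For example, suppose that each request of size $W$ is cut into $B$ equal jobs of size at least $1$, where $B$ may depend on $W$. Then $X_\xi(y)=\min(By,W)$, and the criterion becomes $\E[W^p+WB^p]<\infty$. This shows how finely requests can be cut before their sojourn time has fewer finite moments than their size.

\subsection{Comparison with first-come first-served}

For $y\ge\tau>0$, Equation~\eqref{PiGamma} and the monotonicity of $\Gamma_\xi$ give
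\begin{equation}
\label{sandwich}
\frac{\lambda y}{\Delta(y)}\,\E\big[X_\xi(y);X_\xi(y)>z\Delta(y)\big]\le\Pi_\tau(z)\le\lambda\gamma\,\E\big[W;W>z\Delta(\tau)\big].
\end{equation}
We shall also use the identity $\Delta(y)=(1-\varrho)y+\lambda\E\sum_k\int_0^y(S_k-u)^+du$.

\begin{corollary}
Assume \eqref{assume}, and that all job sizes lie in $[\sigma,2\sigma]$ for some $\sigma>0$. Then $\Omega\simeq\Omega_{\mathrm{FCFS}}$, the sojourn time of a batch when batches are served in order of arrival.
\end{corollary}

\begin{proof}
We may take $\sigma=1$. Condition on the tagged batch, and let $\tau\in[1,2]$ be its largest job. Since $X_\xi(u)\le uW$, we have $\Delta(\tau)\ge\Delta(1)\ge1/2$. Hence $\tau z_{\xi_0}(\tau)$ is between one and four times the work of the tagged batch. For $y=2\gamma$, we have $X_\xi(y)=W$ and $\Delta(y)\le3$. Thus \eqref{sandwich} gives $\frac23\pi_W(3z)\le\Pi_\tau(z)\le2\pi_W(z/4)$. By Lemma~\ref{geom}(b), $\tau Q_\tau\simeq\Sigma[\pi_W]$, which is the law of the workload found on arrival.
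\end{proof}

\subsection{Geometric batches of exponential jobs}

We now return to the model of \cite{GSNQ21}. The batch size is geometric on $\{1,2,\dots\}$ with mean $\beta\ge1$. Given $B$, the job sizes are independent and exponential with unit mean. Let $x_\omega(\varepsilon)=\inf\{x:\P(\omega>x)\le\varepsilon\}$, and define $x_\Omega(\varepsilon)$ likewise.

For the dimensioning problem, let work arrive at an arbitrary rate $w=\lambda\beta$ at a server of speed $w+\delta$. Given a deadline $d$, let $\delta_\omega$ be the infimum of the spare capacities $\delta>0$ for which $\P(\omega>d)\le\varepsilon$, and define $\delta_\Omega$ likewise. With $\Lambda=\log(1/\varepsilon)$, serving batches in order of arrival would require the spare capacity $\delta_0=\beta\Lambda/d$.

\begin{theorem}
\label{dimension}
There is a universal $\varepsilon_0>0$ such that, in this model, for all $\varepsilon\le\varepsilon_0$, $\beta\ge1$ and $\varrho\in(0,1)$,
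\begin{equation}
\label{quantiles}
x_\omega(\varepsilon)\asymp\beta\gamma\Lambda\min(\Lambda,\gamma),\qquad
x_\Omega(\varepsilon)\asymp\beta\gamma\Lambda\min(\Lambda+\log\beta,\gamma).
\end{equation}
For all $\varepsilon\le\varepsilon_0$, $\beta\ge1$ and $w,d>0$,
\begin{equation}
\label{spare}
\frac{\delta_\omega}{\delta_0}\asymp\min\Big(\Lambda,\,1+\sqrt{w/\delta_0}\Big),\qquad
\frac{\delta_\Omega}{\delta_0}\asymp\min\Big(\Lambda+\log\beta,\,1+\sqrt{w/\delta_0}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Here $W$ is exponential with mean $\beta$, and $\Delta(y)=(1-\varrho)y+\varrho(1-e^{-y})$. For $t\ge1$, let $\tau_t=t$ in the case of $\omega$, and $\tau_t=t+\log\beta$ in the case of $\Omega$. Since $\P(M>y)=\beta e^{-y}/(1+(\beta-1)e^{-y})$, in both cases
$$
e^{-t}/2\le\P(\tau>\tau_t)\le e^{-t}.
$$
Set $x_t=\beta\gamma t\min(\tau_t,\gamma)$. We shall prove that
\begin{equation}
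\label{twobounds}
\P(V^\circ>4x_t)\le3e^{-t},\qquad\P(V^\circ\ge x_t/16)\ge e^{-26t}.
\end{equation}

By \eqref{sandwich}, $\Delta(\tau)Y_i$ is stochastically smaller than the sum of two independent copies of $W$. The same is true of the work of the tagged batch, in both cases. A sum of $G+1$ independent copies of $W$ is exponential with mean $\beta\gamma$, and $\tau/\Delta(\tau)\le\min(1+\tau,\gamma)$. So in a suitable coupling, $V^\circ$ is at most $\min(1+\tau,\gamma)$ times the sum of two exponential variables with mean $\beta\gamma$. A union bound gives the first inequality in \eqref{twobounds}.

For the second, suppose first that $\varrho>1/2$. Apply \eqref{sandwich} with $y=\tau\vee\gamma$ and $z=\beta/(4\Delta(y))$. We have $\Delta(y)\le2y/\gamma$ and
$$
\E[X_\xi(y);X_\xi(y)>\beta/4]\ge(1-e^{-1})\beta-\beta/4\ge\beta/3 .
$$
Hence $\tau z\ge\beta\min(\tau,\gamma)/8$ and $\Pi_\tau(z)\ge\gamma/12$. The number of terms $Y_i>z$ is geometric with mean $\Pi_\tau(z)$, so it is at least $\gamma t$ with probability at least $e^{-24t}$. It remains to intersect this event with $\{\tau>\tau_t\}$.

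If $\varrho\le1/2$, then $x_t\le4\beta t$, and we use $V^\circ\ge X_{\xi_0}(\tau)$. For $\Omega$, it suffices that the work of the batch exceeds $\beta t$. For $\omega$ with $\beta\le2$, it suffices that $\tau>t$. For $\omega$ with $\beta>2$, the tagged batch has $B>\beta t$ jobs with probability at least $(1-1/\beta)^{\beta t}\ge4^{-t}$, and independently $\tau\ge1$ with probability $e^{-1}$. Given these events, $X_{\xi_0}(1)/B$ lies in $[0,1]$ and has mean at least $1-e^{-1}$, so it is at least $1/4$ with probability at least $1/2$. This proves \eqref{twobounds}.

Since $x_t\le x_{at}\le a^2x_t$ for $a\ge1$, Equation~\eqref{quantiles} follows for small $\varepsilon$ from Theorem~\ref{main} and \eqref{twobounds}, with $t=2\Lambda$ and $t=\Lambda/52$.

At speed $w+\delta$, we have $\gamma=1+w/\delta$, and sojourn times are divided by $w+\delta$. The quantile is therefore of order $d\,\varphi(\delta)$, where
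$$
\varphi(\delta)=\frac{\delta_0}{\delta}\min\Big(\tau_\Lambda,\,1+\frac w\delta\Big).
$$
The function $\delta\varphi(\delta)$ is non-increasing, and $\varphi(\delta)\in[3/4,1]$ at $\delta=\delta_0\min(\tau_\Lambda,1+\sqrt{w/\delta_0})$. This yields \eqref{spare}.
\end{proof}

Theorem~\ref{dimension} gives the range of validity, in order of magnitude, of the conclusion drawn in \cite{GSNQ21}. The total speeds needed for jobs and for batches are both of order $w+\delta_0$. The spare capacities are also of the same order when $\beta\le1/\varepsilon$. For a large server, however, with $w\ge\delta_0(\Lambda+\log\beta)^2$, their ratio is of order $1+\log\beta/\Lambda$, which is unbounded in the batch size.

\section{Conclusion}
\label{conclusion}

Under the sole assumptions \eqref{assume}, the sojourn time of a job, the sojourn time of a batch and the number of jobs in the $M^{[X]}/G/1$-PS queue are described by one family of explicit geometric sums, in the sense of \eqref{defsimeq}. The description holds at every load and every probability level, which is what dimensioning requires. The constants produced by the proof are large, and we have not tried to optimize them. The proof uses both Poisson arrivals and a single server. We do not know whether a similar formula holds for renewal arrivals or for a pool of cores.

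\appendix

\section{Proof of Lemma~\ref{upper}}
\label{appupper}

Conditioning on the first batch shows that $h_1(t)=\1_{[0,\tau]}(t)+\lambda\E I_t^b$ solves $h_1=\1_{[0,\tau]}+\mathcal{K}h_1$, and that $\E A^b=(n_{\xi_0}*h_1)(\tau)$. Without deletion, the corresponding function has integral $\gamma\tau$. Lemma~\ref{linear} with $f=\1_{[0,\tau]}$ thus gives
$$
T(x)-T^b(x)\le\frac{\lambda(1-\varrho)}{\tau}\int_0^\infty\E(I_t-I_t^b)dt=\frac1\tau\int_0^\infty\tilde f\le\pi(b).
$$
Moreover $\tilde f(t)\le\lambda\E[\1_{\{t<t_\xi\}}F_\xi(t)]\le\pi(b)$, so $\E(A-A^b)=(g_{\xi_0}*\tilde f)(\tau)\le\pi(b)F_0$. This proves \eqref{up1}.

By the exponential formula for Poisson processes, the function
$$
h(t)=s\1_{[0,\tau]}(t)+\lambda\,\E\big(e^{sI_t^b}-1\big)
$$
satisfies $\E e^{sA^b}=\exp((n_{\xi_0}*h)(\tau))$ and
\begin{equation}
\label{volterra}
h(t)=s\1_{[0,\tau]}(t)+\mathcal{K}h(t)+\lambda\,\E\big[\1_{\{t\ge t_\xi\}}\,\phi\big((n_\xi*h)(t)\big)\big],
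\end{equation}
where $\phi(u)=e^u-1-u$. Adding one generation at a time shows that $h$ is the increasing limit of the iterates of \eqref{volterra} started from $0$. It is therefore bounded by any non-negative supersolution.

To construct one, now let
$$
f(t)=s\1_{[0,\tau]}(t)+\lambda\,\E\,\phi\big(4s(H_\xi(t)\wedge b)\big).
$$
Since $4s=\theta/4$, Equations~\eqref{Hm} and \eqref{deftheta} give
$$
\frac1\tau\int_0^\infty f\le s+4s\sum_{j\ge1}\frac{(4s)^jm_j}{j!}\le2s .
$$
The function $f$ is non-increasing on $[0,\infty)$ and constant on $[0,\tau]$. Hence $f\le2s$, and $f$ is almost everywhere equal to a positive mixture of the functions $\1_{[0,y]}$ with $y\ge\tau$. For such $y$,
$$
(g_\xi*\1_{[0,y]})(t)=F_\xi(t)-F_\xi(t-y)\le\frac{2y}{\tau}H_\xi(t).
$$
Indeed, for $t<y$ the left-hand side is at most $F_\xi(y)$. For $t\ge y$, Lemma~\ref{renewal} bounds it by $F_\xi(t)(1-(1-y/t)^2)\le2yF_\xi(t)/t$. Mixing over $y$, we obtain
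$$
g_\xi*f\le\frac2\tau H_\xi\int_0^\infty f\le4sH_\xi .
$$

Let $\bar h=dU*f$, so that $\bar h=f+\kappa*\bar h\ge f+\mathcal{K}\bar h$ and $n_\xi*\bar h=g_\xi*f$. For $t\ge t_\xi$ we have $H_\xi(t)\le b$, and so $(n_\xi*\bar h)(t)\le4s(H_\xi(t)\wedge b)$. Thus $\bar h$ is a supersolution of \eqref{volterra}, and $h\le\bar h\le2s\gamma$. It follows that $\E e^{sA^b}\le\exp((g_{\xi_0}*f)(\tau))\le e^{2sF_0}$ and
$$
\frac{\lambda(1-\varrho)}{\tau}\int_0^\infty\E\big(e^{sI^b_t}-1\big)dt\le\frac{1-\varrho}{\tau}\int_0^\infty\bar h\le2s .
$$
The inequality $(u-x)^+\le e^{-sx}(e^{su}-1)/s$ completes the proof of \eqref{up2}.

\section{Proof of Lemma~\ref{big}}
\label{appbig}

We may assume that $\pi(b)>0$. Let $\pi'=\pi(b)\wedge\frac12$, and mark each large batch independently with probability $\pi'/\pi(b)$. Give the first batch of the family a position with intensity $\lambda\,dt$ on $(0,\infty)$. Summing over generations, batches $\xi$ at position $t>0$ then occur with intensity $\lambda\gamma\,dt\,\P(d\xi)$.

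A batch $\xi'$ at position $t'$ has descendants at position $t$ at mean rate $\lambda g_{\xi'}(t'-t)$. Consequently, the intensity of the batches having a marked strict ancestor has a density with respect to $dt\,\P(d\xi)$ which is at most
$$
\lambda\gamma\,\frac{\pi'}{\pi(b)}\,\E\int_0^{t_{\xi'}}\lambda g_{\xi'}(t'-t)dt'\le\lambda\gamma\pi' .
$$
The marked batches with no marked strict ancestor have disjoint families, and $u\mapsto(u-x)^+$ is superadditive on $[0,\infty)$. The content of a batch, its marking coin and its descendants are drawn independently of its ancestors. Applying Jensen's inequality to each of these families, we get
$$
T(x)\ge(1-\pi')\,\frac{\pi'}{\pi(b)}\,\frac\lambda\tau\,\E\int_0^{t_\xi}\big(F_\xi(t)-F_\xi(t-\tau)-x\big)dt .
$$
If $t_\xi>0$, then $t_\xi>\tau$, and Lemma~\ref{renewal} gives
$$
\int_0^{t_\xi}\big(F_\xi(t)-F_\xi(t-\tau)\big)dt=\int_{t_\xi-\tau}^{t_\xi}F_\xi\ge\frac{\tau F_\xi(t_\xi)}{3}=\frac{b\,t_\xi}{3}.
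$$
Taking $x=b/6$ and using \eqref{defpi}, we obtain $T(b/6)\ge\pi'(1-\pi')/6\ge(1\wedge\pi(b))/24$.

\section{Proof of Lemma~\ref{small}}
\label{appsmall}

By a change of time unit, we may assume that $\theta=1$. Let $\ell=1+b$. If $\pi(b)>e^{-19\ell}$, the result follows from Lemma~\ref{big}. We therefore assume that
\begin{equation}
\label{pismall}
\pi(b)\le e^{-19\ell}\le1/2 .
\end{equation}
We shall bound from below a moment of $I^b_t$ whose order is comparable to $\ell$.

\subsection*{A recursive inequality}
By Appendix~\ref{appupper}, for $0\le s\le1/16$ the function $h$ of \eqref{volterra} is a convergent series $\sum_{p\ge1}s^ph_p$ with non-negative integrable coefficients. For $p\ge2$, we have $h_p(t)=\lambda\E[(I_t^b)^p]/p!$. Identifying coefficients in \eqref{volterra} gives $h_p=f_p+\mathcal{K}h_p$, where $f_1=\1_{[0,\tau]}$ and, all terms being non-negative,
\begin{equation}
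\label{frp}
f_{rp}(t)\ge\frac{\lambda}{r!}\,\E\big[\1_{\{t\ge t_\xi\}}(n_\xi*h_p)(t)^r\big],\qquad r\ge2,\ p\ge1 .
\end{equation}
For $y\ge\tau$, define
$$
a_p(y)=\frac1\tau\int_0^yf_p,\qquad J_\xi(y)=\frac\tau y\big(F_\xi(y)-2F_\xi(t_\xi)\big)^+,\qquad \alpha_r(y)=\frac\lambda\tau\,\E\int_y^\infty J_\xi^r .
$$
The function $J_\xi$ vanishes up to $t_\xi$, so $J_\xi\le H_\xi\wedge b$. Moreover, $yJ_\xi(y)$ is non-decreasing. By \eqref{Hm} and \eqref{deftheta}, it follows that for $r\ge2$
\begin{equation}
\label{alpha}
\alpha_r(y)\le2m_{r-1}\le2(r-1)!,\qquad\alpha_r(2y)\ge2^{1-r}\alpha_r(y).
\end{equation}
In particular, $\alpha_r$ is continuous and tends to $0$ at infinity. We claim that, for $y'\ge y\ge\tau$,
\begin{equation}
\label{recursion}
a_{rp}(2y')\ge\frac1{r!}\Big(\frac{a_p(y)}{6}\Big)^r\big(\alpha_r(y)-\alpha_r(y')\big).
\end{equation}

To prove this, apply Lemma~\ref{linear} to $f=f_p\1_{[0,y]}$. Its solution $\hat h$ satisfies $\hat h\le h_p$. For $t\ge y$, the bound on $\int_0^u\tilde f$ and \eqref{pismall} give
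$$
\int_0^{2t}n_\xi*\hat h=\int_0^{2t}g_\xi(2t-u)\Big(\int_0^u(f-\tilde f)\Big)du\ge\frac12F_\xi(t)\,\tau a_p(y),
$$
where we have kept only $u\ge t$. On the other hand, $\int_0^{t_\xi}n_\xi*\hat h\le F_\xi(t_\xi)\,\tau a_p(y)$. The function $\psi(u)=\1_{\{u\ge t_\xi\}}(n_\xi*\hat h)(u)$ thus satisfies
$$
\frac1{2t}\int_0^{2t}\psi\ge\frac{a_p(y)}{4}J_\xi(t),\qquad t\ge y .
$$
Hardy's inequality, whose constant $(r/(r-1))^r$ is at most $4$, yields
$$
\int_0^{2y'}\psi^r\ge\frac14\int_0^{2y'}\Big(\frac1u\int_0^u\psi\Big)^rdu\ge\frac12\Big(\frac{a_p(y)}4\Big)^r\int_y^{y'}J_\xi^r .
$$
Inserting this in \eqref{frp} and using $2\cdot4^r\le6^r$ proves \eqref{recursion}.

\subsection*{Choice of the first order}
By \eqref{deftheta}, there is a $j\ge1$ with $m_j\ge2^{-j}j!$. Since $m_j\le b^{j-1}m_1\le\ell^j$ and $j!\ge(j/e)^j$, we have $j\le6\ell$. Let $r=j+1$.

For $0<z<b$, the set $\{t\ge0:H_\xi(t)\wedge b>z\}$ has measure $t_\xi(z)$. The interval $(t_\xi(z),2t_\xi(z))$ has the same measure and is contained in $(\tau\vee t_\xi,\infty)$, and on this interval $2\tau F_\xi(t)/t>z$. Since $\tau F_\xi(t)/t\le J_\xi(t)+2bt_\xi/t$, we deduce that
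$$
\int_0^\infty(H_\xi\wedge b)^r\le\int_{\tau\vee t_\xi}^\infty\Big(\frac{2\tau F_\xi(t)}{t}\Big)^rdt\le4^r\int_\tau^\infty J_\xi^r+8^rb^rt_\xi .
$$
By \eqref{Hm} and \eqref{defpi}, this gives $m_j\le4^r\alpha_r(\tau)+8^rb^j\pi(b)$. As $(16b)^j\le e^{16\ell}j!$, Assumption~\eqref{pismall} makes the last term at most $2^{-j-1}j!$. Hence
\begin{equation}
\label{alphalow}
\alpha_{j+1}(\tau)\ge8^{-j-1}j! .
\end{equation}

Choose $y'\ge\tau$ with $\alpha_{j+1}(y')=\alpha_{j+1}(\tau)/2$, and put $y_0=2y'$. Since $a_1(\tau)=1$, Inequalities~\eqref{recursion} and \eqref{alphalow} give $a_{j+1}(y_0)\ge c^j$. By \eqref{alpha} and \eqref{alphalow}, we also have $\alpha_{j+1}(y_0)\ge c^jj!$. The Cauchy--Schwarz inequality and \eqref{alpha} give
$$
\alpha_{j+1}(y_0)^2\le\alpha_2(y_0)\,\alpha_{2j}(y_0)\le\alpha_2(y_0)\,4^j(j!)^2 .
$$
There is therefore a universal $c_1\in(0,1)$ such that
\begin{equation}
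\label{start}
a_{j+1}(y_0)\ge c_1^j\qquad\mbox{and}\qquad\alpha_2(y_0)\ge c_1^j .
\end{equation}

\subsection*{Doubling the order}
Given $y_i$, choose $y_i'\ge y_i$ with $\alpha_2(y_i')=\alpha_2(y_i)/2$, and put $y_{i+1}=2y_i'$. By \eqref{alpha} and \eqref{start}, $\alpha_2(y_i)\ge4^{-i}c_1^j$. Let $p_i=(j+1)2^i$ and $u_i=a_{p_i}(y_i)$. Inequality~\eqref{recursion} with $r=2$ gives
$$
u_{i+1}\ge\frac{4^{-i}c_1^j}{144}\,u_i^2 .
$$
Take logarithms, divide by $2^{i+1}$ and sum. Since $\sum_{i\ge0}2^{-i-1}=\sum_{i\ge0}i2^{-i-1}=1$, we obtain $2^{-i}\log u_i\ge2j\log c_1-\log576$. Thus $u_i\ge c^{p_i}$ for all $i\ge0$, with a universal $c$.

\subsection*{From moments to the tail}
Let $p$ be the smallest of the $p_i$ with $p_i\ge\ell$, and let $l=p-1\ge1$. Then $b\le l\le6\ell$. Let $\zeta\ge0$ be a random variable with $\P(\zeta>x)=T^b(x)$ for $x\ge0$. By the definition of $T^b$, Lemma~\ref{linear} and \eqref{pismall},
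$$
\E\zeta^l=\frac{\lambda(1-\varrho)}{\tau p}\int_0^\infty\E[(I^b_t)^p]dt=l!\,\frac{1-\varrho}{\tau}\int_0^\infty h_p\ge\frac{l!}{2\tau}\int_0^\infty f_p\ge c^l\,l! .
$$
By \eqref{up2}, $\E\zeta^{2l}\le2\cdot16^{2l}(2l)!$. The Paley--Zygmund inequality applied to $\zeta^l$ now gives $\P(\zeta>cl)\ge c^l$ for some universal $c\in(0,1)$. Hence $T(cb)\ge T^b(cl)\ge c^{6\ell}$, which proves the lemma.

\end{document}
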